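# Online Clustering with $k$ Slowly Moving Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online $k$-median and $k$-means, where a learner places $k$ centers before each point arrives and then pays the $p$-th power of the distance from the point to the nearest center. Relocating a center may carry a further cost. For every metric space of diameter at most $1$, we give an efficient algorithm that never uses more than $k$ centers, relocates only $O(k\log^4T)$ times in $T$ rounds, and has expected loss $O(\mathrm{OPT}+\mathcal C\log^2T)$. Here $\mathrm{OPT}$ is the loss of the best fixed centers, and $\mathcal C\le k$ is a truncated covering complexity of the data. The term $\mathcal C$ is necessary. Earlier polynomial-time algorithms needed extra centers or an additive term of order $\sqrt T$, and the known ratio with moving costs on $n$ points was $O(\log n)$. For finite and doubling spaces, we also attain the ratio of any offline algorithm up to a factor $1+\epsilon$, with moving costs and an additive term polylogarithmic in $T$.

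## 1 Introduction

Online clustering is a prediction game. An adversary fixes a sequence of points $x_1,\dots,x_T$. In each round the learner announces $k$ centers, sees the next point, and pays its distance ($k$-median) or squared distance ($k$-means) to the nearest center. The benchmark is the loss $\mathrm{OPT}$ of the best $k$ centers in hindsight. The offline problem is hard to approximate, so an efficient learner aims for a loss of $\alpha\cdot\mathrm{OPT}$ plus a small additive term.

Dasgupta [10] posed the problem of finding a good online algorithm for $k$-means in this model. The known solutions each give something up. Some take time exponential in $k$ [8], some use $k\,\mathrm{polylog}\,T$ centers [1], and those for $k$-median have additive terms that grow like $\sqrt T$ [13, 15].

In many applications the centers are also expensive to move. A city that stations $k$ ambulances wants them near the next call, but it cannot rebuild its depots every day. Christou, Skoulakis and Cevher [6] studied online $k$-median with such costs on an $n$-point metric. By embedding the metric in a random tree, they obtained ratio $O(\log n)$ with an additive term $\mathrm{poly}(n)\sqrt T$. This left a gap between their ratio and the constant lower bound inherited from the offline problem.

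We resolve both problems with one algorithm. It uses at most $k$ centers, has a constant ratio, stores $O(k\log T)$ points, and relocates $\tilde O(k)$ times in total. It needs no advance knowledge of the metric. Its additive term is $O(\mathcal C\log^2T)$, where
$$\mathcal C=\sup_{0<\epsilon\le1}\epsilon^p\min\{N_\epsilon,k\}$$
and $N_\epsilon$ is the packing number of the data. Our lower bounds match this term up to the logarithms.

The constant ratio of this algorithm is large. We therefore give a second algorithm, for finite and doubling spaces, whose ratio is arbitrarily close to that of the best offline algorithm. Its additive term is larger but still polylogarithmic in $T$. We do not obtain the best ratio and the best additive term simultaneously.

Our approach comes from the work of Koren, Livni and Mansour [18] on bandits with metric movement costs. They cover the space at every dyadic scale, run each scale at its own speed, and sum the costs of the scales. This produces the covering complexity $\sup_\epsilon\epsilon N_\epsilon$. They also observe that against a static benchmark the hierarchy only has to bound the learner's cost from above, so no low-distortion embedding is required.

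We use this scheme, though not their bandit algorithm. A hierarchy of nets bounds the learner's loss, while the benchmark is charged in the original metric. This removes the factor $\log n$. The main new difficulty is to make all the scales share $k$ centers that rarely move.

### 1.1 Related Work

Cohen-Addad, Guedj, Kanade and Rom [8] gave algorithms for online $k$-means with ratios $1$ and $1+\epsilon$, whose running times are exponential in $k$ and the dimension. Bhattacharjee, Imola, Moshkovitz and Dasgupta [1] obtained a constant ratio efficiently with $O(k\,\mathrm{polylog}\,T)$ centers. Their additive term is a different data-dependent quantity, which can be smaller than ours.

With exactly $k$ centers, Fotakis, Piliouras and Skoulakis [13] obtained ratio $O(\min\{k,m\})$ on a known finite metric with $m$ points per round. Hebbar, Ge, Kumar and Panigrahi [15] recently obtained a constant ratio for sequences of $k$-median instances, with an additive term $\tilde O(\mathrm{poly}(k)\sqrt T)$. These are guarantees on connection costs alone.

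Kakade, Kalai and Ligett [17] convert approximation algorithms for linear problems into online algorithms. Running their method in batches already gives a constant ratio with moving costs on a known finite metric, with additive term $\mathrm{poly}(n)T^{2/3}$. Our second algorithm is a lazy variant of their reduction, and its novelty lies in the additive term.

Consistent clustering [19, 11] asks for centers that rarely change and fit the points *already seen*. Such centers need not predict the next point well. We borrow from Fichtenberger, Lattanzi, Norouzi-Fard and Svensson [11] the idea of closing extra centers and spending them on later updates. Clustering with movement costs has also been studied through competitive analysis [3, 7]. A moving benchmark makes the problem at least as hard as paging, so the ratio must then grow with $k$.

Several other components have precedents. We create net points at random, following Meyerson [20]. Choosing separated representatives and closing some on one side of a tree comes from Charikar, Guha, Tardos and Shmoys [5]. Buchbinder, Levin and Yang [4] maintain disjoint balls dynamically, using $(1+\epsilon)k$ centers. Our credit updates are a form of log-barrier mirror descent [12], and treating paging by online learning goes back to Blum, Burch and Kalai [2].

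## 2 Problem Setup and Background

### 2.1 Online Clustering with Moving Costs

Let $(X,d)$ be a metric space of diameter at most $1$, possibly infinite. Fix $k\ge1$, an exponent $p\ge1$, and a known bound $T\ge2$ on the number of rounds. Constants in $O(\cdot)$ may depend on $p$.

An oblivious adversary fixes a stream $x_1,\dots,x_T\in X$. In round $t$ the learner chooses $F_t\subseteq X$ with $|F_t|\le k$ and then observes $x_t$. With the convention $d(x,\emptyset)=1$, define
$$\mathrm{Loss}=\sum_t d(x_t,F_t)^p,\qquad \mathrm{OPT}=\inf_{|F|\le k}\sum_t d(x_t,F)^p,\qquad \mathrm{Moves}=\sum_t|F_{t+1}\setminus F_t|.$$

If the centers are $k$ physical facilities and travel costs $\gamma$ per unit distance, the moving cost is at most $\gamma\cdot\mathrm{Moves}$. Indeed, an unused facility can stay where it is until it is needed.

Randomization is essential. On a space of $k+1$ points at mutual distance $1$, a deterministic learner can be made to pay $T$ while $\mathrm{OPT}\le T/(k+1)$.

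### 2.2 Packing Numbers and Complexity

**Definition (Packing numbers).** For a nonempty $Y\subseteq X$, let $N_\epsilon(Y)$ be the largest size of a subset of $Y$ whose pairwise distances are all at least $\epsilon$.

**Definition (Truncated complexity).** The complexity of $Y$ is
$$\mathcal C(Y)=\sup_{0<\epsilon\le1}\epsilon^p\min\{N_\epsilon(Y),k\}.$$

We write $N_\epsilon$ and $\mathcal C$ when $Y$ is the set of stream points. Always $1\le\mathcal C\le k$. For $p=1$, and without the truncation at $k$, this is the complexity of [18] up to constants. For a cube of diameter $1$ in a fixed dimension $D$, it is $\Theta(\max\{1,k^{1-p/D}\})$.

## 3 Main Results

### 3.1 General Metric Spaces

Call an algorithm *proper* if all its centers are earlier points of the stream.

**Theorem 1 (Upper Bound).** *There is a proper randomized algorithm such that, on every stream,*
$$\mathbb E[\mathrm{Loss}]=O(\mathrm{OPT}+\mathcal C\log^2T),\qquad \mathrm{Moves}=O(k\log^4T).$$
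*The second bound holds with probability one. With probability at least $1-1/T$, the algorithm stores $O(k\log T)$ points and uses $O(kT\log T)+\mathrm{poly}(k,\log T)$ distance evaluations and arithmetic operations.*

**Theorem 2 (Lower Bound).** *Let $T\ge k$.*

1. *For every $Y\subseteq X$, there is a stream in $Y$ with $\mathrm{OPT}=0$ on which every proper algorithm loses at least $\mathcal C(Y)/2$.*
2. *If $p=1$, every proper algorithm loses at least $\mathcal C/2$ on every stream.*
3. *If $N_\epsilon(X)\ge2k$, then for every algorithm, proper or not, there is a stream with $\mathrm{OPT}=0$ and $\mathbb E[\mathrm{Loss}]\ge k\epsilon^p/2^{p+1}$.*

Among proper algorithms, the additive term is therefore tight up to $O(\log^2T)$ for each metric space, whatever ratio is allowed. Part 3 extends this to all algorithms on, for example, cubes of fixed dimension $D\ge p$. For $k$-means in the plane, the additive term is $O(\log^2T)$ regardless of $k$.

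The model of [6] allows up to $m$ points per round. To handle it, place the points in $m$ slots, choose a slot uniformly, and pass its point, if any, to our algorithm. The expected loss on all points is $m$ times the expected loss on the sample. The expected optimum of the sample is at most $\mathrm{OPT}/m$. The expected total cost, including movement, is thus
$$O\big(\mathrm{OPT}+m\,\mathcal C\log^2T+\gamma k\log^4T\big)$$
for all $\gamma$ at once. Both the ratio and the additive term are independent of $n$.

### 3.2 Finite and Doubling Metric Spaces

An *$\alpha$-oracle* takes finitely many weighted points and returns at most $k$ centers whose weighted cost is within a constant factor $\alpha\ge1$ of optimal. In this subsection the learner, the oracle and the benchmark may all be restricted to a common set of candidate sites.

**Theorem 3.** *Let $\epsilon\in(0,1)$ and $\gamma\ge0$. There is a polynomial-time algorithm using an $\alpha$-oracle such that, on every stream with at most $n$ distinct points,*
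$$\mathbb E[\mathrm{Loss}+\gamma\,\mathrm{Moves}]\le(1+\epsilon)\alpha\,\mathrm{OPT}+O\big((1+\gamma k)\,n\,\epsilon^{-2}\log T\big).$$

For metric $k$-median this gives ratio $2+\epsilon$ with the algorithm of [9], and ratio $1+2/e+\epsilon$ with that of the recent preprint [21]. Conversely, an efficient online algorithm with an additive term of this size yields an offline one by replaying a fixed instance [13]. With candidate sites, the constant $1+2/e$ therefore cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [16].

Theorem 1 lets us discretize an infinite space online. A space has *doubling dimension* $D$ if every ball can be covered by $2^D$ balls of half the radius.

**Corollary 4.** *In a space of doubling dimension $D\ge1$, the guarantee of Theorem 3 holds for every stream with additive term $(1+\gamma k)\,k\,(2/\epsilon)^{O(D)}\log^6T$.*

Euclidean $k$-means has a polynomial-time approximation scheme in fixed dimension [14]. Hence its online version admits ratio $1+\epsilon$ in time polynomial in both $k$ and $T$.

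## 4 Algorithms

We first describe the algorithm for a fixed price $f>0$, which controls how slowly it moves. We then tune the price by doubling, and finally turn to approximation oracles. Omitted proofs are in Appendix A.

### 4.1 A Fixed Price: The Slowly Moving Centers Algorithm

Set $H=\lceil\log_2T\rceil$, $\lambda=\ln(T+1)$ and $\Lambda=\lambda(H+1)$. For each level $h=0,\dots,H$, let
$$r_h=2^{-h},\qquad w_h=r_h^p,\qquad \beta_h=\max\{w_h,f\}.$$

A *node* $v$ consists of a stream point, a level, and a *credit* $b_v\ge1$. Distances to a node are distances to its point, and $r_v,w_v,\beta_v$ are the parameters of its level. The algorithm will ensure that there is a center within $O(r_v)$ of $v$, except with probability $O(1/b_v)$.

Let $\bar b_v$ be the credit of $v$ at the end of the latest call to Rebuild. If there has been no call since $v$ was created, let $\bar b_v=1$.

> **Algorithm 1: Slowly Moving Centers with price $f$.**
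>
> Start with no nodes, no centers and no spares. After paying for $x_t$:
>
> 1. For each level $h$, do one of the following.
>    - *Hit.* If a level-$h$ node lies within distance $r_h$ of $x_t$, take the oldest such node $v$. Record the charge $c_{t,h}=w_h/b_v$, and then increase $b_v$ by $w_h/\beta_h$.
>    - *Miss.* Otherwise record $c_{t,h}=w_h$. With probability $w_h/(\lambda\beta_h)$, create a level-$h$ node at $x_t$ with credit $1$.
> 2. Raise an *alarm* if some node satisfies $b_v>2\bar b_v$ for the first time since the latest Rebuild.
> 3. On an alarm, use one spare to open a center at $x_t$. If no spare remains, call Rebuild instead.

The charge of round $t$ is $c_t=\sum_hc_{t,h}\le2$. Credits never exceed $T+1$.

Rebuild maintains a set of *active* nodes and a subset $Z$ of them, called *cores*. Both sets persist between calls, and new nodes are inactive. We use the following terms.

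- A node $v$ is *covered* if some core lies within $24r_v$ of it.
- Nodes $u,v$ with $r_u\ge r_v$ *conflict* if $d(u,v)\le4r_u+8r_v$.
- An active node $v$ is *private* to a core $a$ if $a$ is the only core within $28r_v$ of it.
- The *witness* of a core $a$ is a node of largest credit among $a$ and its private nodes. We write $q_a$ for the reciprocal of that credit.

> **Algorithm 2: Rebuild.**
>
> 1. Activate every node whose credit is at least $16$.
> 2. While some active node $v$ is uncovered, remove from $Z$ any core that conflicts with $v$, and add $v$ to $Z$.
> 3. Let $e=\max\{|Z|-k,0\}$, and let $V$ be the set of witnesses. If $\sum_{v\in V}1/b_v<e/2$, perform a *drain*:
>    - Decrease each $b_v$, $v\in V$, at rate $1/\beta_v$, until the sum reaches $e$ or one of these credits reaches $8$.
>    - Deactivate the witnesses whose credit is $8$, remove them from $Z$, and return to step 2.
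> 4. Replace the current centers by the points of $Z$. If $e>0$:
>    - Two-color a minimum spanning tree of $Z$, and let $Z'$ be the color class with the larger value of $Q=\sum_{a\in Z'}q_a$.
>    - Close the centers at exactly $2e$ members of $Z'$, choosing each $a$ with probability $2e\,q_a/Q$.
> 5. Set the number of spares to $e$.

Step 4 is well defined. Active nodes have credit above $8$, and $Q\ge e/4$, so
$$\Pr[a\text{ is closed}]\le8q_a\le1.\tag{1}$$
To sample, lay half-open intervals of lengths $2e\,q_a/Q$ end to end on $[0,2e)$. Draw $u$ uniformly from $[0,1)$ and select the intervals that meet $u+\mathbb Z$.

When $e>0$, exactly $k-e$ centers remain open. The algorithm thus respects the limit of $k$ even after using all its spares. Note also that the choice of closed centers has no effect on nodes, credits, cores, charges or alarms.

The analysis has four steps. The first is geometric.

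**Lemma 5.** *Cores never conflict with one another, and each insertion in step 2 removes at most one core, which has a larger radius than the inserted node. In step 3, the witnesses $u,v$ of any two distinct cores satisfy $d(u,v)>2r_u+2r_v$.*

So any $k$ centers must be far from at least $e$ witnesses. This justifies the drains and bounds the charges.

**Lemma 6.** *Algorithm 1 satisfies $\mathbb E\sum_tc_t\le2^{p+3}\,\mathrm{OPT}+3\Lambda(\mathcal C+fk)$.*

The charges in turn bound both the loss and the movement.

**Lemma 7.** *Conditioned on the coins that create nodes, $\mathbb E\,d(x_t,F_t)^p\le154^p(32c_t+1/T)$ in every round.*

**Lemma 8.** *Suppose that a run has total charge $c$, and let $U=2c/f$. The run has at most $U$ alarms, $2U$ drains and $(H+1)U$ insertions into $Z$, and it opens at most $(H+4)U$ centers. In particular, every call to Rebuild terminates.*

### 4.2 General Metrics: Tuning the Price

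*Proof of Theorem 1.* Work in phases $i=0,1,\dots$. Phase $i$ runs a fresh copy of Algorithm 1 with price $f_i=2^i/(24\Lambda k)$. It ends after the round in which its total charge first exceeds $2^i$. Since $c_t\le2$, the charge of phase $i$ is at most $3\cdot2^i$, and there are $O(\log T)$ phases.

Let $B=2^{p+3}\mathrm{OPT}+3\Lambda\mathcal C$, and let $j$ be the least integer with $2^j\ge8B$. Condition on the history before a phase $i\ge j$. If that phase ran to the end of the stream, Lemma 6 would bound its expected charge by $B+2^i/8\le2^i/4$. By Markov's inequality, the next phase starts with probability at most $1/4$. Therefore
$$\mathbb E\sum_tc_t\le3\Big(\sum_{i<j}2^i+\sum_{s\ge0}2^{j+s}4^{-s}\Big)\le9\cdot2^j\le144B.$$
Lemma 7 now gives the loss bound.

In each phase, Lemma 8 applies with $U\le144\Lambda k$. Summing over the phases gives $\mathrm{Moves}=O(k\log^4T)$.

Finally, the conditional probabilities of creating a node during phase $i$ sum to at most $\mu=3\cdot2^i/(\lambda f_i)=72k(H+1)$. By the Chernoff bound for adapted Bernoulli variables, the phase creates more than $3\mu$ nodes with probability at most $\exp(-\mu)$. A union bound over the phases gives the memory bound. Each round scans the nodes once, and by Lemma 8 all rebuilds together take $\mathrm{poly}(k,\log T)$ operations. ∎

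### 4.3 Finite Metrics: Matching the Offline Ratio

We keep the credits and the alarms, and let the oracle replace the geometric rounding.

*Proof of Theorem 3.* Write $\ell_j(F)=d(j,F)^p$ and $\eta=\epsilon^2/(1+\gamma k)$. Every point $j$ starts with credit $b_j=\bar b_j=1$, and the initial centers are arbitrary. After each round, increase $b_{x_t}$ by $\eta$. If some point then has $b_j>(1+\epsilon)\bar b_j$, rebuild as follows and afterwards set $\bar b=b$.

Let $J$ be the set of points seen so far whose credit is at least $1$. If $J$ is empty, keep the current centers. Otherwise run Hedge on $J$. When Hedge proposes a distribution $q$, call the oracle with weights $q_jb_j$. For the answer $F$, give each $j$ the reward $b_j\ell_j(F)\in[0,T+1]$. After $O(T^2\epsilon^{-2}\log(n+1))$ iterations, the average regret of Hedge is at most $\epsilon$. There are two cases.

- Every answer has weighted cost at most $\alpha(1+\epsilon)$. Then choose the new centers $F$ uniformly among the answers. The regret bound gives $\mathbb E\,\ell_j(F)\le\alpha(1+2\epsilon)/b_j$ for $j\in J$. The same inequality is trivial for points of credit at most $1$.
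- Some answer has a larger cost. Then the corresponding $q$ satisfies $\sum_jq_jb_j\ell_j(F^*)>1+\epsilon$ for every feasible $F^*$. Perform the drain $b_j\leftarrow b_j(1-\epsilon q_j/2)$ for $j\in J$, and restart the rebuild.

Credits stay in $[1/2,T+1]$ and do not depend on the random choices of centers. Fix a feasible $F^*$ and let
$$\Phi=\sum_j\big(\ell_j(F^*)(b_j-1)-\ln b_j\big).$$
Initially $\Phi=0$, and always $\Phi\ge-2n\lambda$.

Since $-\ln(1-u)\le u+u^2$ on $[0,1/2]$, a drain changes $\Phi$ by at most
$$-\tfrac\epsilon2(1+\epsilon)+\tfrac\epsilon2+\tfrac{\epsilon^2}4=-\tfrac{\epsilon^2}4.$$
Since $\ln(1+u)\ge u/(1+u)$, an arrival at $j$ changes $\Phi$ by at most
$$\eta\,\ell_j(F^*)-\frac{\eta}{(1+2\eta)b_j}.$$
Hence there are $O((T+n\lambda)/\epsilon^2)$ drains. Moreover, with credits taken at the start of each round,
$$S:=\sum_t\frac1{b_{x_t}}\le(1+2\eta)\Big(\mathrm{OPT}+\frac{2n\lambda}\eta\Big).$$

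At the start of each round $b_j\le(1+\epsilon)\bar b_j$, so $\mathbb E[\mathrm{Loss}]\le\alpha(1+2\epsilon)(1+\epsilon)S$. The increases of $\sum_j\ln b_j$ total at most $\eta S$, and each rebuild requires an increase of at least $\ln(1+\epsilon)\ge\epsilon/2$ since the previous one. Thus $\gamma\,\mathrm{Moves}\le2\gamma k\eta S/\epsilon\le2\epsilon S$. Rescaling $\epsilon$ by a constant completes the proof. ∎

### 4.4 Doubling Metric Spaces

*Proof of Corollary 4.* Fix $k$ centers $F^*$. For each center and each $h\le H$, cover the ball of radius $r_h$ around it by at most $(4/\epsilon)^D$ balls of radius $\epsilon r_h/2$. The centers of these balls form a set $F'$ of size at most $k'=\lceil k(H+1)(4/\epsilon)^D\rceil$, and
$$d(x,F')\le\max\{\epsilon\,d(x,F^*),1/T\}\qquad\text{for all }x\in X.$$
So the optimal loss with $k'$ centers is at most $\epsilon^p\mathrm{OPT}+1$.

Simulate the algorithm of Theorem 1 with $k'$ centers. Let $y_t$ be its center nearest to $x_t$, or $x_1$ if it has no center. The stream $y_1,\dots,y_T$ has $n=O(k'\log^4T)$ distinct points, and
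$$\mathbb E\sum_td(x_t,y_t)^p=O(\epsilon^p\mathrm{OPT}+k'\log^2T).$$

Run the algorithm of Theorem 3 on this stream, which is fixed once we condition on the simulation's coins. Apply the inequality
$$(a+b)^p\le(1+\epsilon)^{p-1}a^p+(1+1/\epsilon)^{p-1}b^p$$
once to the learner's loss and once to the benchmark. The expected total cost is at most
$$\alpha(1+O(\epsilon))\,\mathrm{OPT}+O\big(\epsilon^{1-p}k'\log^2T+(1+\gamma k)\,\epsilon^{-2}k'\log^5T\big).$$
Rescaling $\epsilon$ gives the claim. ∎

## A Proofs

### A.1 Proof of Lemma 5

Assume inductively that no two cores conflict, and let $v$ be uncovered. Any core $u$ that conflicts with $v$ has $r_u>4r_v$. Otherwise $d(u,v)\le24r_v$, and $v$ would be covered.

If two cores $u,u'$ with $r_u\ge r_{u'}$ both conflicted with $v$, then
$$d(u,u')\le4r_u+4r_{u'}+16r_v\le4r_u+8r_{u'},$$
contrary to the assumption. So at most one core is removed, and no conflict remains after the insertion.

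In step 3 every active node is covered. A node $v$ private to $a$ therefore satisfies $d(v,a)\le24r_v$. Let $v$ and $u$ be the witnesses of distinct cores $a$ and $a'$, and suppose that $d(u,v)\le2r_u+2r_v$. Up to symmetry, there are three cases.

- If $v=a$ and $u=a'$, then the two cores conflict, which is impossible.
- If both witnesses are private and $r_u\le r_v$, then $d(v,a')\le4r_v+24r_u\le28r_v$. This contradicts the privacy of $v$.
- If $v$ is private and $u=a'$, then $28r_v<d(v,a')\le2r_v+2r_{a'}$, so $26r_v<2r_{a'}$. Hence $d(a,a')\le26r_v+2r_{a'}<4r_{a'}$, and again the cores conflict. ∎

### A.2 Proof of Lemma 6

Fix a nonempty set $F^*$ of at most $k$ centers. Put $\delta_t=d(x_t,F^*)$ and $L=\sum_t\delta_t^p$. Let $\mathrm{Hit}$ and $\mathrm{Miss}$ be the total charges of the two kinds.

**Hits.** Set $\chi_v=1$ if $d(v,F^*)>2r_v$, and $\chi_v=0$ otherwise. Define
$$\Phi=\sum_v\beta_v\big(\chi_v(b_v-1)-\ln b_v\big).$$
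Creating a node leaves $\Phi$ unchanged. Since $\ln(1+u)\ge u/2$ on $[0,1]$, a hit on a level-$h$ node $v$ in round $t$ changes $\Phi$ by
$$w_h\chi_v-\beta_h\ln\Big(1+\frac{w_h}{\beta_hb_v}\Big)\le w_h\chi_v-\frac{c_{t,h}}2.$$
If $\chi_v=1$, then $\delta_t>r_h$. The terms $w_h\chi_v$ of round $t$ therefore sum to at most $2\delta_t^p$.

Now consider a drain, which has $k+e$ witnesses. By Lemma 5, each center of $F^*$ lies within $2r_v$ of at most one witness $v$. Thus $\sum_{v\in V}\chi_v\ge e$. Throughout the drain, the derivative of $\Phi$ is
$$\sum_{v\in V}\Big(\frac1{b_v}-\chi_v\Big)\le e-e=0.$$

At the end $\Phi\ge-\lambda\sum_v\beta_v$, because $1\le b_v\le T+1$. Combining these facts gives
$$\mathrm{Hit}\le4L+2\lambda\sum_v\beta_v.\tag{2}$$

**Misses.** A miss at level $h$ has charge $w_h$. In conditional expectation it also adds $w_h$ to $\lambda\sum_v\beta_v$. Hence
$$\mathbb E\Big[\lambda\sum_v\beta_v\Big]=\mathbb E[\mathrm{Miss}].\tag{3}$$

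The misses with $\delta_t>r_h/2$ have total charge at most $2^{p+1}L$. By the same identity, the remaining misses at level $h$ have expected charge equal to $\lambda\beta_h$ times the expected number of nodes they create.

Level-$h$ nodes are more than $r_h$ apart. So there are at most $N_{r_h}$ of them, and at most one lies within $r_h/2$ of each center of $F^*$. Therefore
$$\mathbb E[\mathrm{Miss}]\le2^{p+1}L+\lambda\sum_{h=0}^H(w_h+f)\min\{N_{r_h},k\}\le2^{p+1}L+\Lambda(\mathcal C+fk).$$

By (2) and (3), the expected total charge is at most
$$4L+3\,\mathbb E[\mathrm{Miss}]\le2^{p+3}L+3\Lambda(\mathcal C+fk).$$
Take the infimum over $F^*$. ∎

### A.3 Proof of Lemma 7

After the conditioning, only the choice of closed centers is random. We claim that at the start of round $t$, every node $v$ satisfies
$$\Pr[d(v,F_t)>76r_v]\le32/b_v.\tag{4}$$

If $b_v>2\bar b_v$, then $v$ has raised an alarm that was answered with a spare. That center lies within $r_v$ of $v$ and is still open. So assume $b_v\le2\bar b_v$, and consider the status of $v$ at the end of the latest Rebuild.

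- If $v$ was inactive, or there has been no Rebuild since its creation, then $\bar b_v<16$. The right side of (4) then exceeds $1$.
- If $v$ was private to a core $a$, then $d(v,a)\le24r_v$. By (1), $a$ was closed with probability at most $8q_a\le8/\bar b_v\le16/b_v$.
- If $v$ was active but not private, there was a core $a$ within $24r_v$ of it and another core within $28r_v$. The core nearest to $a$ was thus within $52r_v$ of $a$. A minimum spanning tree joins each vertex to one of its nearest neighbors, and adjacent cores are never both closed. So some center lies within $76r_v$ of $v$.

This proves (4). It follows that for every level $h$,
$$w_h\Pr[d(x_t,F_t)>77r_h]\le32c_{t,h}.$$
For a hit this is (4) with the triangle inequality, and for a miss it is trivial.

Every $s\in[0,1]$ satisfies
$$s^p\le(77r_H)^p+\sum_{h=0}^H(154r_h)^p\,\mathbf 1\{s>77r_h\}.$$
Indeed, if $s>77r_H$, then the least $h$ with $s>77r_h$ is positive, so $s\le154r_h$. Substitute $s=d(x_t,F_t)$, take expectations, and use $r_H\le1/T$. ∎

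### A.4 Proof of Lemma 8

A hit increases $\log_2b_v$ by at most $c_{t,h}/(\beta_h\ln2)\le2c_{t,h}/f$. The increases of $\sum_v\log_2b_v$ therefore total at most $U$. This sum starts at zero and stays nonnegative, so its decreases also total at most $U$.

**Alarms and activations.** An alarm requires a credit to have doubled since the latest Rebuild, and each node raises at most one alarm between rebuilds. Hence there are at most $U$ alarms. An activation requires a credit to have risen from at most $8$ to at least $16$ since the node was created or last deactivated. Hence there are at most $U$ activations.

**Drains.** Each drain either deactivates a node or more than doubles $\sum_{v\in V}1/b_v$. In the second case some credit is at least halved. So there are at most $2U$ drains. In an implementation, a drain of the second kind may stop anywhere in $[3e/4,e]$, which bisection can find. This changes only the constant in the number of drains.

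**Insertions.** Group the insertions into chains. An insertion that removes a core continues the chain of that core, and any other insertion starts a new chain. By Lemma 5 the radii strictly decrease along a chain, so a chain has at most $H+1$ insertions.

A chain ends when its current core is deactivated or the run stops. Assign the chain to the latest activation of that last core. Distinct chains receive distinct activations. Hence there are at most $U$ chains and at most $(H+1)U$ insertions.

**Openings.** The spares account for at most $U$ openings. A center newly opened by a Rebuild is either a core inserted during that call or a core closed by the preceding call. If the preceding call closed $2e$ cores, then $e+1$ alarms have occurred since it. So at most $2U$ closed cores are reopened during the run. The total number of openings is at most $U+(H+1)U+2U=(H+4)U$. ∎

### A.5 Proof of Theorem 2

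**Part 1.** Choose $\epsilon$ such that $s=\min\{N_\epsilon(Y),k\}$ satisfies $s\epsilon^p\ge\mathcal C(Y)/2$. Present $s$ points of $Y$ at mutual distances at least $\epsilon$, and then repeat the last one. Here $\mathrm{OPT}=0$, while a proper algorithm pays at least $\epsilon^p$ in each of the first $s$ rounds.

**Part 2.** Join each point of the stream to its nearest predecessor. This gives a spanning tree of some weight $W$, and a proper algorithm pays at least $1+W$. If $N_\epsilon\ge2$, doubling the tree and shortcutting gives a tour of length at most $2W$ through a largest $\epsilon$-packing. Hence $W\ge\epsilon N_\epsilon/2$. If $N_\epsilon=1$, the first round alone costs at least $\epsilon N_\epsilon$. Take the supremum over $\epsilon$.

**Part 3.** Fix $2k$ points at mutual distances at least $\epsilon$. Draw $x_1,\dots,x_k$ independently and uniformly from them, and then repeat $x_k$. Again $\mathrm{OPT}=0$.

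Each center is at distance less than $\epsilon/2$ from at most one of the $2k$ points. So in each of the first $k$ rounds, the learner pays at least $(\epsilon/2)^p$ with probability at least $1/2$. Some fixed stream therefore has expected loss at least $k\epsilon^p/2^{p+1}$. ∎
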